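# On the limits of consistent selection of response variables in high-dimensional multivariate linear regression when non-redundant responses are unmeasured

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the selection of non-redundant response variables in normal multivariate linear regression when up to $h$ non-redundant responses are unmeasured. The numbers of measured responses and of explanatory variables are proportional to, and each smaller than, the sample size $n$, and the covariance matrix is unknown. The non-redundant responses are bounded in number and are identified by a rank condition on partial canonical correlations. If the squared correlations in this condition are at least $\rho$, then for fixed $h\ge1$ a uniformly consistent method exists if and only if $n\rho^{4h+2}\to\infty$. Thus a signal $n\rho=n^\kappa$ with $\kappa>1/2$ suffices when nothing is missing, whereas one unmeasured response requires $\kappa>5/6$, and $h$ of them require $\kappa>1-1/(4h+2)$. The lower bound holds even with known covariance, and it is attained by a method using $O(n^3)$ operations. We also determine the boundary exponent when the unmeasured responses are stronger, and show that for fixed $\rho$ their number may be any $o(n)$.

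## 1 Introduction

Multivariate linear regression relates a $p$-dimensional response vector $y$ to a $k$-dimensional explanatory vector $x$. Under normality, the model is

$$y\sim\mathcal N_p(\Theta'x,\Sigma),\tag{1}$$

with unknown $k\times p$ matrix $\Theta$ and positive definite $\Sigma$. Following [9], some responses are called redundant if their conditional expectation given the others is free of $x$. The remaining responses carry the whole effect of $x$.

Oda, Yanagihara and Fujikoshi [16] proved that a kick-one-out (KOO) method [15, 23] selects these responses consistently when $p$ and $k$ may grow with the sample size $n$. Their Assumption A2 places the true subset inside the candidate set. Their Assumption A3 requires non-centrality parameters of order at least $n$, and they remark that it can be relaxed to order $n^\kappa$ with $\kappa>1/2$. Later work treats penalized response selection [11] and KOO methods for explanatory variables [3], again with all relevant variables observed.

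Assumption A2 is automatic when redundancy is defined among the measured responses. It becomes a real restriction when these are part of a larger response vector. If a non-redundant response is not measured, its redundant proxies inherit its dependence on $x$, and they become part of what the KOO method aims to select. We ask how far A2 and A3 can be relaxed together.

In this paper, we show that there is an exact trade-off. Let $p/n$ and $k/n$ have limits in $(0,1)$. Suppose that the non-redundant responses are bounded in number and that at most $h\ge1$ of them are unmeasured. Under a rank condition that identifies them, let all signals be at least $n^\kappa$, and let those of the unmeasured responses be at least $n^{\kappa_0}$, where $\kappa\le\kappa_0<1$. Then uniformly consistent selection is possible if and only if

$$\kappa>\frac12+2h(1-\kappa_0).\tag{2}$$

When the two signal bounds are equal, we find the boundary $n^{1-1/(4h+2)}$ with no logarithmic gap. Every relaxation to $\kappa<1$ is therefore defeated by finitely many unmeasured responses, while signals of order $n$ tolerate $o(n)$ of them.

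The closest work on unmeasured variables is the sparse plus low-rank approach of [7], extended to conditional models in [8]. It aims at the whole graph and assumes a sparse precision matrix, incoherence and irrepresentability. It also needs signals of order at least $(p/n)^{1/2}$, which does not tend to zero here. Hidden variables can be located through rank constraints [18], but in proportional dimensions a sample canonical correlation separates from the noise only above a positive threshold [4]. Our results reach polynomially below that threshold and assume no sparsity of $\Sigma^{-1}$. In [5], the hidden variables are confounders and the target is a regression matrix. To our knowledge, no threshold was known for the present problem.

Several of our tools have earlier sources. Moment matrices and moment matching are standard for finite mixtures [13, 22], where the exponent $1/(4h+2)$ occurs for $h+1$ components [10]. Moments of a weighted spectral measure were used for a regression functional in [12]. Our estimators rest on asymptotic freeness [21], which we quantify by a Schwinger–Dyson argument (see [1]). The lower bound adapts Gaussian bidiagonalization [17] and the second moment method for spiked matrices [14].

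Section 2 sets up the problem and defines the methods. Section 3 states the consistency results and the lower bound. Section 4 constructs the example behind the lower bound. Proofs are collected in the Appendix.

## 2 Framework for selection with unmeasured responses

### 2.1 Redundancy and partial canonical correlations

Let $\omega=\{1,\dots,p\}$. For $j\subset\omega$, let $p_j$ be its size, $\bar j$ its complement, and $\Sigma_{\bar j\bar j\cdot j}$ the usual Schur complement. We write $P_A$ for the orthogonal projection onto the column space of $A$, $\lambda_i$ for the $i$-th largest eigenvalue, $\|\cdot\|$ for the Euclidean or operator norm, and $e_a$ for a coordinate vector.

Let $z$ consist of $h_*$ unmeasured responses, and suppose that

$$(y',z')'\sim\mathcal N_{p+h_*}(\Theta_+'x,\Sigma_+),\tag{3}$$

where $\Sigma_+$ is positive definite. Then $y$ follows (1). We observe $Y\sim\mathcal N_{n\times p}(X\Theta,\Sigma\otimes I_n)$, where $X$ is any non-random $n\times k$ matrix of rank $k$.

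In (1), the columns of $\Theta\Sigma^{-1}$ indexed by $\bar j$ are $(\Theta_{\bar j}-\Theta_j\Sigma_{jj}^{-1}\Sigma_{j\bar j})\Sigma_{\bar j\bar j\cdot j}^{-1}$. Hence redundancy in the sense of [9, 16] means that these columns vanish. We apply this definition to (3). Write $\Theta_+\Sigma_+^{-1}=(\Phi_y,\Phi_z)$. All columns of $\Phi_z$ are taken to be nonzero, since unmeasured redundant responses can be discarded. Our target is

$$j_*=\{a\in\omega\mid \Phi_ye_a\ne0\}.$$

Define

$$\Delta=\frac1n\Sigma^{-1/2}\Theta'X'X\Theta\Sigma^{-1/2},\qquad R=I_p-(I_p+\Delta)^{-1},\qquad v_a=\Sigma^{1/2}e_a.$$

Let $\mathcal R$ be the range of $R$, let $\mathcal V_j=\mathrm{span}\{v_a\mid a\in j\}$, and let $Q_j$ be the projection onto $\mathcal V_j^\perp$. Put $R_j=Q_jRQ_j$.

These matrices have a familiar meaning. Let $T=\Sigma+\Theta'X'X\Theta/n$. The columns of $\Sigma^{-1/2}(e_a)_{a\in\bar j}\Sigma_{\bar j\bar j\cdot j}^{1/2}$ form an orthonormal basis of $\mathcal V_j^\perp$, in which $R_j$ equals

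$$I-\Sigma_{\bar j\bar j\cdot j}^{1/2}T_{\bar j\bar j\cdot j}^{-1}\Sigma_{\bar j\bar j\cdot j}^{1/2}.$$

Its eigenvalues are thus the squared partial canonical correlations between $y_{\bar j}$ and $x$ given $y_j$. If $j=\ell$ omits one variable, there is one such eigenvalue $\lambda$. Then $n\lambda/(1-\lambda)$ is the non-centrality parameter $\delta_\ell$ of [16], with $Y_\ell'Y_\ell$ and $X'Y_\ell$ replaced by their expectations.

Since $\Theta=\Phi_y\Sigma+\Phi_z\mathrm{Cov}(z,y)$, there is a subspace $\mathcal H$ of dimension at most $h_*$ such that

$$\mathcal R\subset\mathcal V_{j_*}+\mathcal H,\qquad \mathrm{rank}(R_j)=\dim(Q_j\mathcal R)\le r_j:=h_*+\#(j_*\setminus j).\tag{4}$$

### 2.2 Selection methods based on moment matrices

For $a\notin j$, put $u_{a,j}=Q_jv_a/\|Q_jv_a\|$. Let $\nu_{a,j}$ be the spectral measure of $R_j$ at this vector. It is a probability measure on $[0,1]$ with moments

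$$\mu_i(a,j)=u_{a,j}'R_j^iu_{a,j}=\int t^i\,d\nu_{a,j}(t).$$

We shall see that redundancy appears as an atom at zero.

The moments can be estimated although $R_j$ cannot. Put

$$A=I_n-\frac{n}{n-p}(I_n-P_Y),\qquad B_j=I_n-\frac{n}{n-k}(I_n-P_{(X,Y_j)}),$$

and let $\hat\varepsilon$ be the residual $(I_n-P_{(X,Y_j)})Ye_a$ scaled to unit length. Define

$$\hat\mu_0(a,j)=1,\qquad \hat\mu_i(a,j)=\hat\mu_{i-1}(a,j)-\frac{n}{n-k}\hat\varepsilon'A(B_jA)^{i-1}\hat\varepsilon.\tag{5}$$

The methods use integers $s\ge1$ and $h\ge0$ and numbers $0<\rho\le\gamma<1$, whose roles are given in section 3. Set

$$\psi=n\rho^2\gamma^{4h},\qquad \alpha=\frac{\rho\gamma^{2h}}{2\cdot4^h},\qquad H(a,j)=\big(\mu_{i+l+1}(a,j)-\rho\mu_{i+l}(a,j)\big)_{0\le i,l\le h}.$$

Let $\hat H(a,j)$ be the same matrix computed from (5). For a candidate set $S\subset\omega$, we select

$$\hat j(S)=\{a\in S\mid \lambda_{\min}(\hat H(a,j))>-\alpha\ \text{ for all } j\subset S\setminus\{a\}\text{ with }p_j\le s\}.\tag{6}$$

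The simplest choice is $S=\omega$. The following randomized method $\tilde j$ first reduces the candidates by kicking out one variable at a time.

**Step 1.** Choose an orthonormal basis of the column space of $X$ uniformly at random, complete it to one of $\mathbb R^n$, and express $Y$ in this basis. Let $f=(1-p/n)/2$. Sample I consists of $\lfloor fk\rfloor$ of the first $k$ rows and $\lfloor f(n-k)\rfloor$ of the others. Sample II consists of the rest. Each is treated as a regression with a design matrix of the form $(I,O)'$.

**Step 2.** Assign the variables independently and uniformly to $g=\lceil\log(1+\psi)\rceil$ groups. While a group has more than $s+h$ members, let $j$ consist of $s+h+1$ of them. Using Sample I, compute $W=Y_j'(I-P_X)Y_j$ and a vector $\xi$ minimizing $\xi'Y_j'Y_j\xi/\xi'W\xi$. Kick out an index $a\in j$ with the largest score

$$\xi_a(W\xi)_a/\xi'W\xi.\tag{7}$$

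Let $S$ be the set of all survivors.

**Step 3.** Let $\tilde j$ be $\hat j(S)$ computed from Sample II, with $(\rho/2,\gamma/2)$ in place of $(\rho,\gamma)$.

For fixed $s$ and $h$, Step 2 solves at most $p$ eigenvalue problems of fixed size, and $\#(S)=O(\log n)$. The total cost is $O(n^3)$ operations, counting each such eigenvalue problem as one.

## 3 Model selection consistency and its limit

We make the following assumptions, in which $\rho$ and $\gamma$ may depend on $n$.

**Assumption B1.** $n\to\infty$, $p/n\to c_1\in(0,1)$ *and* $k/n\to c_2\in(0,1)$.

**Assumption B2.** $p_{j_*}\le s$ *and* $h_*\le h$.

**Assumption B3.** *For every $j\subset\omega$ with $p_j\le s+h$ and $r_j\ge1$, we have $\lambda_{r_j}(R_j)\ge\rho$. If also $j\supset j_*$, then $\lambda_{r_j}(R_j)\ge\gamma$.*

Assumption B1 excludes zero limits but, unlike [16], allows $p+k>n$. Assumption B2 replaces A2. Assumption B3 plays the role of A3, with $n\rho$ as the signal strength. When $j\supset j_*$, only the unmeasured responses contribute to $R_j$, so $n\gamma$ is their strength.

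Assumption B3 conditions only on small subsets, but it includes a rank requirement that A3 does not. Each non-redundant response must contribute its own direction, and the unmeasured ones must remain visible after conditioning on a few variables. This is analogous to the row deletion condition of factor analysis [2]. Some such requirement is unavoidable: by the construction in section 4, every model (1) with $\Sigma=I_p$ and $\mathrm{rank}(\Theta)\le h$ arises from a model (3) with $j_*=\emptyset$.

Let $\mathcal P_n$ be the class of models (3) satisfying B2 and B3. A method $\hat j$ is *uniformly consistent* if $\sup_{\mathcal P_n}P(\hat j\ne j_*)\to0$. The population basis of (6) is the following lemma (see Appendix 1 for the proof).

**Lemma 1.** *Under Assumptions B2 and B3, the following hold whenever $p_j\le s+h$.*

(i) *We have $\mathcal V_{j_*}\subset\mathcal R$. If $a\in j_*\setminus j$, then $\nu_{a,j}$ is supported on $[\rho,1]$ and $H(a,j)\succeq O$.*

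(ii) *If $a\notin j_*$, then $\lambda_{\min}(H(a,j_*))\le-2\alpha$.*

(iii) *If $j\cap j_*=\emptyset$, then $\|Q_jw\|^2\ge\rho\|w\|^2$ for all $w\in\mathcal R$. In particular, $\nu_{a,\emptyset}(\{0\})\ge\rho$ for $a\notin j_*$.*

Thus $j_*$ is identifiable: $a\in j_*$ exactly when $e_a'$ lies in the row space of $\Theta\Sigma^{-1}$. The KOO method asks only whether $e_a'$ is orthogonal to that space.

The next result gives the accuracy of (5), with no condition on the eigenvalues of $\Sigma$ or the size of $\Theta$ (see Appendix 2).

**Proposition 1.** *Suppose that Assumption B1 holds, and fix $m\ge1$. There is a constant $C$, depending only on $m,c_1,c_2$, with the following property for large $n$. If $a\notin j$, $d=\mathrm{rank}(\Theta)+p_j+1$, $t\ge1$ and $d+t\le n/C$, then*

$$P\left(\max_{i\le m}|\hat\mu_i(a,j)-\mu_i(a,j)|>C\sqrt{\frac{d+t}{n}}\right)\le Ce^{-t}.$$

In Theorems 1–3, $s$ and $h$ are fixed, and $c,C$ are positive constants depending only on $s,h,c_1,c_2$. We first give two sufficient conditions (see Appendices 3 and 4).

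**Theorem 1.** *Suppose that Assumptions B1–B3 hold. For large $n$ and every non-random $S\supset j_*$,*

$$P(\hat j(S)\ne j_*)\le C\{\#(S)+1\}^{s+1}e^{-c\psi}.$$

*Hence $\hat j(\omega)$ is uniformly consistent if $\psi/\log n\to\infty$.*

**Theorem 2.** *Under Assumption B1, $\tilde j$ is uniformly consistent if $\psi\to\infty$ and $n\rho^4/\log n\to\infty$.*

For $h=0$ and $n\rho=n^\kappa$, Theorem 1 gives the condition $\kappa>1/2$ mentioned in [16]. For $h\ge1$, it contains the additional factor $\gamma^{4h}$. Our main result is that no method can avoid this factor. It is proved in section 4.

**Theorem 3.** *Suppose that Assumption B1 holds, $h\ge1$, $\gamma\to0$ and $\psi=O(1)$. Then every selection method $\hat j$, randomized or not, satisfies*

$$\sup_{\mathcal P_n}P(\hat j\ne j_*)\ge\frac14e^{-C\psi}-o(1).$$

*If $\psi\to0$, the right-hand side can be replaced by $1/2-o(1)$. Both bounds hold even if it is known that $\Sigma=I_p$, $h_*=h$ and $j_*\in\{\emptyset,\{1\}\}$.*

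**Corollary 1.** *Suppose that Assumption B1 holds, and fix $s,h\ge1$.*

(i) *Let $n\rho=n^\kappa$ and $n\gamma=n^{\kappa_0}$, where $0<\kappa\le\kappa_0<1$. A uniformly consistent method exists if and only if (2) holds.*

(ii) *Suppose that $\gamma=\rho$, or that $n\rho^4/\log n\to\infty$. A uniformly consistent method exists if and only if $\psi\to\infty$, and then $\tilde j$ is one.*

Part (i) follows from Theorems 1 and 3, since $\psi=n^{2\kappa-1-4h(1-\kappa_0)}$. For sufficiency in (ii), note that $\gamma=\rho$ and $\psi\to\infty$ give $n\rho^4\ge n^{1/3}$ eventually, so Theorem 2 applies in both cases. For necessity, take a subsequence on which $\psi$ is bounded. In both cases $\gamma\to0$ along it, and Theorem 3 applies.

Finally, we consider signals of the order assumed in A3. Fix $\rho$, choose $m$ with $(1-\rho)^m\le\rho/3$, and put

$$\check j=\left\{a\in\omega\ \middle|\ \sum_{i=0}^m(-1)^i\binom mi\hat\mu_i(a,\emptyset)<\frac{2\rho}3\right\}.$$

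Like the KOO method, this uses one statistic per variable. It needs neither $s$ nor $h$ (see Appendix 3).

**Theorem 4.** *Suppose that Assumption B1 holds, $\rho$ is fixed and $s+h=o(n)$. Then $P(\check j=j_*)\to1$ uniformly over the models that satisfy B2 and satisfy the first inequality of B3 for $p_j\le1$.*

By Corollary 1, the critical exponents for $\gamma=\rho$ and $h=1,2,3$ are $5/6$, $9/10$ and $13/14$, and they increase to $1$. Together with Theorem 4, this shows that $n$ is the smallest power of $n$ that works for every finite number of unmeasured responses.

We do not treat $c_1c_2=0$ or non-normal errors. Outside the cases of Corollary 1, a factor $\log n$ remains between the conditions of Theorems 1 and 3.

## 4 A least favorable example

Let $\Sigma=I_p$ and $M=(X'X)^{1/2}\Theta$. Then $Z=(X'X)^{-1/2}X'Y$ is sufficient, and $Z-M$ is a standard normal matrix, that is, its entries are independent $\mathcal N(0,1)$.

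Let $J_1$ be the $(h+1)\times h$ matrix whose $i$-th column is $e_i+e_{i+1}$. Let $J_0$ consist of its first $h$ rows. For $\iota\in\{0,1\}$ and a large constant $L$, put

$$M=U(b,\ \Lambda_\iota V'),\qquad b=(L\rho)^{1/2}e_1\in\mathbb R^{h+\iota},\qquad \Lambda_\iota=\left(\frac{L\gamma}{p-1}\right)^{1/2}J_\iota.\tag{8}$$

Here $U$ and $V$ are independent standard normal matrices of sizes $k\times(h+\iota)$ and $(p-1)\times h$.

Take $j_*=\emptyset$ if $\iota=0$, and $j_*=\{1\}$ if $\iota=1$. In both cases $\Theta_{\bar j_*}$ has rank $h$ almost surely. We can therefore write $\Theta_{\bar j_*}=\Psi\Gamma'$, where $\Gamma'\Gamma=I_h/2$ and $\Psi$ has rank $h$. Let $(y_{j_*}',z')'$ be normal with mean $(\Theta_{j_*},\Psi)'x$ and identity covariance. Let

$$y_{\bar j_*}=\Gamma z+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I-\Gamma\Gamma'),$$

with $\varepsilon$ independent of $(y_{j_*},z)$. Then $y\sim\mathcal N_p(\Theta'x,I_p)$, and the non-redundant responses are exactly $y_{j_*}$ and $z$. The eigenvalues of $\Sigma_+$ lie in $[1-2^{-1/2},1+2^{-1/2}]$, so the example does not rely on ill-conditioning.

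In (8), the first response and the columns of $U$ and $V$ form a chain

$$y_1-U_1-V_1-U_2-\cdots-U_h-V_h-U_{h+1}.$$

The first response is non-redundant exactly when the last link is present. Informally, the first link transmits a signal of size $\rho$, and each of the other $2h$ links multiplies it by $\gamma$. The result must exceed noise of size $n^{-1/2}$. The following lemma makes this precise (see Appendix 5). Let $\bar P_\iota$ be the law of $Z$ averaged over (8), and let $\mathrm{TV}$ denote total variation distance.

**Lemma 2.** *Under the assumptions of Theorem 3, $L$ can be chosen so that the following hold.*

(i) *For each $\iota$, the model above belongs to $\mathcal P_n$ with probability tending to one.*

(ii) *There are probability measures $P_\iota^\circ$ with $\mathrm{TV}(\bar P_\iota,P_\iota^\circ)\to0$ whose Kullback–Leibler divergence satisfies $\mathrm{KL}(P_0^\circ,P_1^\circ)\le C\psi$.*

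The two averaged error probabilities of any method sum to at least $1-\mathrm{TV}(\bar P_0,\bar P_1)$. Hence Lemma 2 gives

$$\sup_{\mathcal P_n}P(\hat j\ne j_*)\ge\tfrac12\{1-\mathrm{TV}(P_0^\circ,P_1^\circ)\}-o(1).$$

The inequalities $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ and $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$ [19, section 2.4] now prove Theorem 3.

## Appendix 1: Proof of Lemma 1

By (4) and B3, $R_j$ has rank exactly $r_j$, and its nonzero eigenvalues are at least $\rho$.

First, we show (i). The case $j=\emptyset$ gives $\dim\mathcal R=p_{j_*}+h_*$, so the inclusion in (4) is an equality. Hence $\mathcal V_{j_*}\subset\mathcal R$. For $a\in j_*\setminus j$, the vector $u_{a,j}$ lies in $Q_j\mathcal R$, the range of $R_j$. Thus $\nu_{a,j}$ is supported on $[\rho,1]$. If $q$ is a polynomial of degree at most $h$ with coefficient vector $\mathbf q$, then

$$\mathbf q'H(a,j)\mathbf q=\int(t-\rho)q(t)^2\,d\nu_{a,j}(t).\tag{9}$$

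This identity holds for every $a\notin j$, and in the present case its right-hand side is nonnegative.

Next, we show (ii). If $h_*=0$, then $R_{j_*}=O$, and (9) with $q=1$ equals $-\rho\le-2\alpha$. Otherwise, write $R_{j_*}=FF'$, where $F$ has $h_*$ columns. Let $t_1,\dots,t_{h_*}\in[\gamma,1]$ be the eigenvalues of $F'F$, and put $u=u_{a,j_*}$. We have $R_{j_*\cup\{a\}}=(I-uu')FF'(I-uu')$. Applying B3 to this matrix gives

$$\gamma^{h_*}\le\det\{F'(I-uu')F\}=(1-u'P_Fu)\det(F'F)=\nu_{a,j_*}(\{0\})\prod_lt_l.$$

Take $q(t)=\prod_l(t-t_l)$, for which $\|\mathbf q\|\le2^h$. Then (9) equals

$$-\rho\,\nu_{a,j_*}(\{0\})\prod_lt_l^2\le-\rho\gamma^{2h},$$

which proves (ii).

Finally, we show (iii), assuming $\mathcal R\ne\{0\}$. Write $R=FF'$ with $F$ of full column rank. Since $r_j=r_\emptyset$, B3 gives $F'Q_jF\succeq\rho I\succeq\rho F'F$. This is the first assertion. For $j=\{a\}$, it says that $(u_{a,\emptyset}'w)^2\le(1-\rho)\|w\|^2$ on $\mathcal R$. The projection of $u_{a,\emptyset}$ onto $\mathcal R$ therefore has squared length at most $1-\rho$, which is the second assertion. □

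## Appendix 2: Proof of Proposition 1

We use two lemmas, proved in Appendix 6.

**Lemma A.1.** *Let $Z$ be $N\times d$, with independent normal rows having arbitrary means and a common positive definite covariance. Let $t\ge1$, $d+t\le N$ and $\eta=C\{(d+t)/N\}^{1/2}$, where $C$ is a suitable absolute constant. With probability at least $1-2e^{-t}$,*

$$(1-\eta)E[Z'Z]\preceq Z'Z\preceq(1+\eta)E[Z'Z].$$

**Lemma A.2.** *Let $\Pi$ be a uniformly distributed orthogonal projection of rank $\pi N$ on $\mathbb R^N$, and put $K=\Pi-\pi I_N$. Let $G_1,\dots,G_{l-1}$ be fixed matrices with $\|G_i\|\le1$ and $|\mathrm{tr}\,G_i|\le\theta N$. For fixed vectors $w,w_*$ of length at most one and $t\ge1$,*

$$P\left(|w'KG_1K\cdots G_{l-1}Kw_*|>C_l\big(\theta+\sqrt{t/N}\big)\right)\le2e^{-t}.$$

Put $\mathcal D=\mathcal R+\mathcal V_{j\cup\{a\}}$. Its dimension is at most $d$, and it suffices to prove the bound with $d=\dim\mathcal D$. Choose an orthogonal matrix $(V_0,V_1,V_2)$ such that $V_0$ spans $\mathcal V_j$, $(V_0,V_1)$ spans $\mathcal D$, and the first column of $V_1$ is $u_{a,j}$.

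The matrices $Y^{(i)}=Y\Sigma^{-1/2}V_i$ are independent, and $Y^{(2)}$ is standard normal. The columns of $Y^{(0)}$ span the same space as those of $Y_j$. Modulo that space, $Ye_a$ is a positive multiple of the first column of $Y^{(1)}$. Thus $\hat\varepsilon$ and $B_j$ are functions of $Z=(Y^{(0)},Y^{(1)})$.

First, we remove the contribution of $Y^{(2)}$. Given $Z$, the projection $P_Y-P_Z$ is uniform of rank $p-d$ on the $(n-d)$-dimensional kernel of $P_Z$. Put $\pi=(p-d)/(n-d)$ and $K=P_Y-P_Z-\pi(I_n-P_Z)$. Then

$$P_Z+\frac{K}{1-\pi}=I_n-\frac{n-d}{n-p}(I_n-P_Y),$$

which differs from $A$ by $O(d/n)$ in norm.

Substitute this matrix for $A$ in $\hat\varepsilon'A(B_jA)^{i-1}\hat\varepsilon$ and expand. Up to a bounded factor, every term containing $K$ has the form in Lemma A.2 on the kernel of $P_Z$. The matrices between consecutive factors $K$ are

$$(I_n-P_Z)B_j(P_ZB_j)^q(I_n-P_Z),\qquad q\ge0.$$

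They have bounded norm. Their traces are $O(d)$, because $\mathrm{tr}\,B_j=np_j/(n-k)$ and $P_Z$ has rank $d$. Let $\eta=\{(d+t)/n\}^{1/2}$. With probability at least $1-Ce^{-t}$, we obtain for all $i\le m$

$$\hat\varepsilon'A(B_jA)^{i-1}\hat\varepsilon=\hat\varepsilon'P_Z(B_jP_Z)^{i-1}\hat\varepsilon+O(\eta).\tag{10}$$

Next, we evaluate the remaining term. Put

$$\tilde Y=(I_n-P_{Y_j})Y^{(1)},\qquad \bar T=\frac{\tilde Y'\tilde Y}{n},\qquad \bar W=\frac{\tilde Y'(I_n-P_{(X,Y_j)})\tilde Y}{n-k}.$$

Since $B_jP_{Y_j}=P_{Y_j}B_j=P_{Y_j}$ and $P_{Y_j}\hat\varepsilon=0$, we may replace $P_Z$ by $P_{\tilde Y}$ in (10). Moreover,

$$\tilde Y'B_j\tilde Y=n(\bar T-\bar W),\qquad \tilde Y'\hat\varepsilon=\{(n-k)/\bar W_{11}\}^{1/2}\bar We_1.$$

Therefore

$$\frac n{n-k}\hat\varepsilon'P_Z(B_jP_Z)^{i-1}\hat\varepsilon=\frac{e_1'\bar W\bar T^{-1}(I-\bar W\bar T^{-1})^{i-1}\bar We_1}{\bar W_{11}}.\tag{11}$$

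The matrices $\bar T^{-1}$ and $\bar W^{-1}$ are the lower right blocks of the inverses of $Z'Z/n$ and $Z'(I_n-P_X)Z/(n-k)$. With $V=(V_0,V_1)$, these last two matrices have expectations $I+V'\Delta V$ and $I$. Since $\mathcal R\subset\mathcal D$, the inverse of the first expectation is $I-V'RV$. Lemma A.1 gives

$$\|\bar T^{-1}-(I-V_1'RV_1)\|=O(\eta),\qquad \|\bar W-I\|=O(\eta)$$

with probability at least $1-4e^{-t}$.

Finally, $R_j=V_1(V_1'RV_1)V_1'$. Hence (11) equals $\mu_{i-1}(a,j)-\mu_i(a,j)+O(\eta)$. Summing in (5) completes the proof. □

## Appendix 3: Proofs of Theorems 1 and 4

First, we prove Theorem 1. Suppose that every pair $(a,j)$ in (6) satisfies

$$\max_{i\le2h+1}|\hat\mu_i(a,j)-\mu_i(a,j)|<\frac{\alpha}{2h+2}.\tag{12}$$

Then $\|\hat H(a,j)-H(a,j)\|<\alpha$. By Lemma 1 (i), every $a\in j_*$ is selected. By Lemma 1 (ii), every $a\in S\setminus j_*$ is rejected at $j=j_*$.

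We have $d\le2s+h+1$, $\psi\le n$ and $n\alpha^2=\psi/(4\cdot16^h)$. Apply Proposition 1 with $t=c\psi$ for small $c$. When $\psi$ exceeds a constant, (12) fails for a given pair with probability at most $Ce^{-c\psi}$. For smaller $\psi$, the same bound holds after increasing $C$. There are at most $\{\#(S)+1\}^{s+1}$ pairs, which proves Theorem 1.

Next, we prove Theorem 4. The assertions about $\nu_{a,\emptyset}$ in Lemma 1 use only the first inequality of B3 with $p_j\le1$. They show that $\int(1-t)^m\,d\nu_{a,\emptyset}(t)$ is at most $\rho/3$ for $a\in j_*$ and at least $\rho$ otherwise. Apply Proposition 1 with $d\le s+h+1=o(n)$ and $t=2\log n$. With probability tending to one, all $p$ statistics defining $\check j$ are within $o(1)$ of these integrals. □

## Appendix 4: Proof of Theorem 2

All bounds below are uniform over $\mathcal P_n$.

First, we consider Step 1. Given the random basis, the two samples are independent. Take either sample, with size $n_\circ$ and $k_\circ$ explanatory variables. Its matrix $\Delta$ is

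$$\Delta_\circ=n_\circ^{-1}\Sigma^{-1/2}\Theta'X'\Pi X\Theta\Sigma^{-1/2},$$

where $\Pi$ is a uniform projection of rank $k_\circ$ in the column space of $X$. The ratios $k_\circ/k$ and $n_\circ/n$ have the same positive limit.

Apply Lemma A.2 with $l=1$ to an orthonormal basis of the column space of $X\Theta$, which has at most $s+h$ vectors. This gives $\Delta/2\preceq\Delta_\circ\preceq2\Delta$ with probability tending to one. On this event, the corresponding matrix $R_\circ$ has range $\mathcal R$ and satisfies

$$R_\circ\succeq I-(I+\Delta/2)^{-1}\succeq R/2.$$

The matrix $(\Phi_y,\Phi_z)$ is only multiplied on the left, and almost surely it keeps its nonzero columns. Thus both samples satisfy B2 and B3 with the same $j_*$ and with $(\rho/2,\gamma/2)$. Sample II also satisfies B1, with limits $2c_1/(1+c_1)$ and $c_2$. We condition on such a basis.

Next, we show that Step 2 retains $j_*$. With probability at least $1-s^2/g\to1$, no group contains two members of $j_*$. For each $j$ of size $s+h+1$, put $\bar W=W/(n_\circ-k_\circ)$ and $\bar T=Y_j'Y_j/n_\circ$ in Sample I. By Lemma A.1 and a union bound, with probability tending to one all these matrices lie between $1-\eta$ and $1+\eta$ times their expectations, where $\eta=C(\log n/n)^{1/2}$. We work on these two events.

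Consider one round, and scale $\xi$ so that $\xi'\bar W\xi=1$. Put $w=\sum_{a\in j}\xi_av_a$. Then

$$\|w\|^2=\xi'\Sigma_{jj}\xi\le2,\qquad \xi'E[\bar T]\xi=\|w\|^2+w'\Delta_\circ w.$$

Since $p_j>\mathrm{rank}(\Theta)$, some nonzero vector is annihilated by $\Theta_j$. Comparing the minimizer $\xi$ with that vector gives

$$1+\frac{w'\Delta_\circ w}{\|w\|^2}\le\left(\frac{1+\eta}{1-\eta}\right)^2.$$

The nonzero eigenvalues of $\Delta_\circ$ are at least $\rho/2$. Hence the projection of $w$ onto $\mathcal R$ has squared length at most $C\eta/\rho$.

Suppose that $a\in j\cap j_*$. Since $v_a\in\mathcal R$ and $(\Sigma_{jj}\xi)_a=v_a'w$,

$$|(\bar W\xi)_a|\le|v_a'w|+\eta\|v_a\|\|w\|\le C\|v_a\|\sqrt{\eta/\rho}.$$

The set $j\setminus\{a\}$ is disjoint from $j_*$, so Lemma 1 (iii) gives

$$\sqrt2\ge\|Q_{j\setminus\{a\}}w\|=|\xi_a|\,\|Q_{j\setminus\{a\}}v_a\|\ge|\xi_a|\sqrt\rho\,\|v_a\|.$$

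The score (7) of $a$ is therefore at most $C\sqrt\eta/\rho$, which tends to zero because $n\rho^4/\log n\to\infty$. The scores sum to one, so the largest is at least $1/(s+h+1)$. Thus $a$ is not kicked out.

Finally, $S$ is conditionally independent of Sample II, contains $j_*$, and has at most $g(s+h)$ members. By Theorem 1, Step 3 fails with probability at most $Cg^{s+1}e^{-c\psi}\to0$. □

## Appendix 5: Proof of Lemma 2

First, we show (i). The largest squared row norm of $V$ is $O_p(\log n)$, and $\|M\|^2=O_p(n\gamma)$. Hence, with probability tending to one,

$$U'U\succeq\frac k2I,\qquad \|M\|^2\le n,\qquad V_-'V_-\succeq\frac{p-1}2I$$

for every matrix $V_-$ obtained by deleting at most $s+h$ rows of $V$.

On this event, $R\succeq M'M/(2n)$. Multiplication of $M$ by $Q_j$ sets the columns in $j$ to zero. For $p_j\le s+h$ and $i\le h+\iota$, we therefore have

$$\lambda_i(R_j)\ge\frac{kL}{4n}\lambda_i\left(\rho\,1\{1\notin j\}\,e_1e_1'+\frac\gamma2J_\iota J_\iota'\right).$$

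Both $J_0$ and $J_1$ have rank $h$, and $(e_1,J_1)$ is nonsingular. For large $L$, it follows that $\lambda_h(R_j)\ge\gamma$ in all cases, and that $\lambda_{h+1}(R_j)\ge\rho$ when $\iota=1$ and $1\notin j$. This proves B3, and B2 is immediate.

Next, we show (ii). For $b\in\mathbb R^d$ and a $d\times d'$ matrix $\Lambda$, let $\mathcal L_{N,q}(b,\Lambda)$ be the law of the $N\times(1+q)$ matrix

$$(Ub,\ U\Lambda V')+G,$$

where $U$, $V$ and $G$ are independent standard normal matrices of the appropriate sizes. Then $\bar P_\iota=\mathcal L_{k,p-1}(b,\Lambda_\iota)$. The following lemmas are proved in Appendix 7.

**Lemma A.3.** *Put $D=(I+bb')^{-1/2}$, $b^+=\sqrt N\Lambda'Db$ and $\Lambda^+=\Lambda'D$. There is a measurable bijection, not depending on $(b,\Lambda)$, that maps $\mathcal L_{N,q}(b,\Lambda)$ to a law within total variation distance $\{q(d+2)\}^{1/2}\|\Lambda\|$ of*

$$\mathcal N_N\big(0,(1+\|b\|^2)I_N\big)\otimes\mathcal L_{q,N-1}(b^+,\Lambda^+).$$

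**Lemma A.4.** *Let $d,d'$ be fixed and $N,q\to\infty$. If $N\|b\|^4\to0$ and $Nq\|\Lambda\|^4\to0$, then $\mathrm{TV}(\mathcal L_{N,q}(b,\Lambda),\mathcal L_{N,q}(0,O))\to0$.*

Apply Lemma A.3 successively $2h+1$ times to $\bar P_\iota$, each time to the last factor. Let $b_\iota^{(i)}$ be the vector after $i$ applications. All dimensions remain of order $n$. Since $\|D\|\le1$, the squared norm of the matrix parameter remains $O(\gamma/n)$. The total error is thus $O(\sqrt\gamma)\to0$, and

$$\|b_\iota^{(i)}\|^2\le C\rho\gamma^i\qquad(0\le i\le2h+1).\tag{13}$$

In particular, $n\|b_\iota^{(2h+1)}\|^4\le C\psi\gamma^2\to0$, so Lemma A.4 applies to the last factor.

Consequently, after a bijection common to both values of $\iota$, the law $\bar P_\iota$ is within $o(1)$ of

$$\bigotimes_{i=0}^{2h}\mathcal N_{N_i}\big(0,(1+\|b_\iota^{(i)}\|^2)I\big)\ \otimes\ (\text{a standard normal matrix}),\tag{14}$$

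where $N_i\le n$ does not depend on $\iota$. Let $P_\iota^\circ$ be the image of (14) under the inverse bijection.

We claim that the factors with $i<2h$ do not depend on $\iota$. For any pair $(b,\Lambda)$, put $m_i=b'(\Lambda\Lambda')^ib$. The corresponding numbers for $(b^+,\Lambda^+)$ are

$$m_i^+=\frac N{1+m_0}\,b'\Lambda\Lambda'\left\{\left(I-\frac{bb'}{1+m_0}\right)\Lambda\Lambda'\right\}^ib.$$

Expanding the product shows that $m_i^+$ is a function of $N$ and $m_0,\dots,m_{i+1}$. By induction, $\|b_\iota^{(i)}\|^2$ is determined by $k$, $p$ and the initial values $m_0,\dots,m_i$. In (8), these are

$$m_i=L\rho\left(\frac{L\gamma}{p-1}\right)^ie_1'(J_\iota J_\iota')^ie_1.$$

The matrix $J_1J_1'$ is tridiagonal, and $J_0J_0'$ is its leading $h\times h$ block. In a power of a tridiagonal matrix, a closed walk from index $1$ needs at least $2h$ steps to visit index $h+1$. Hence the initial $m_i$ agree for $i<2h$, which proves the claim.

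Only the factor $i=2h$ in (14) remains. With $a_\iota=\|b_\iota^{(2h)}\|^2$, (13) gives

$$\mathrm{KL}(P_0^\circ,P_1^\circ)=\frac{N_{2h}}2\left(\frac{1+a_0}{1+a_1}-1-\log\frac{1+a_0}{1+a_1}\right)\le\frac n2(a_0-a_1)^2\le C\psi.\qquad\square$$

## Appendix 6: Proofs of Lemmas A.1 and A.2

First, we prove Lemma A.1. After a linear transformation, assume that $E[Z'Z]=I_d$. For a unit vector $w$, the variable $\|Zw\|^2$ is a non-central chi-squared variable divided by its mean $\mu\ge N$. A non-central chi-squared variable differs from its mean $\mu$ by more than $2(2\mu u)^{1/2}+2u$ with probability at most $2e^{-u}$ [6, Lemma 8.1].

Apply this with $u=t+d\log9$ on a $1/4$-net of the unit sphere having at most $9^d$ points. The norm of $Z'Z-I_d$ is at most twice the largest absolute value of its quadratic form on the net. This proves the lemma.

Next, we prove Lemma A.2. Put $W_l=KG_1K\cdots G_{l-1}K$, and write $K=OK_0O'$ with $O$ uniform on $SO(N)$. The map $O\mapsto w'W_lw_*$ is $2l$-Lipschitz in the Frobenius norm. An $L$-Lipschitz function on $SO(N)$ differs from its mean by more than $u$ with probability at most $2\exp(-cNu^2/L^2)$ [20, Theorem 5.2.7]. It therefore suffices to show that

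$$|E[w'W_lw_*]|\le C_l\epsilon,\qquad \epsilon=\theta+N^{-1/2}.\tag{15}$$

We use induction on $l$. The case $l=1$ holds because $E[K]=O$. Let $l\ge2$. For a product $W$ of the same form with fewer factors $K$, the induction hypothesis and concentration give $E|w'Ww_*|\le C\epsilon$. Summing over coordinate vectors, we obtain

$$E|\mathrm{tr}(WG)|\le CN\epsilon\qquad\text{for fixed }G\text{ with }\|G\|\le1.\tag{16}$$

Let $E_{ab}=e_ae_b'-e_be_a'$. Conjugation by $\exp(uE_{ab})$ preserves the law of $K$. Write $W_l=L_iKM_i$ at the $i$-th factor $K$, so that $L_1=I$ and $L_i=W_{i-1}G_{i-1}$ for $i\ge2$. Differentiation at $u=0$ gives

$$\sum_{i=1}^lE[L_i(E_{ab}K-KE_{ab})M_i]=O.$$

Multiply by $w_ae_b'$ on the left and by $w_*$ on the right, and sum over $a$ and $b$. For any matrix $F$ and vector $v$,

$$\sum_{a,b}w_ae_b'FE_{ab}v=v'Fw-(\mathrm{tr}\,F)w'v.$$

The term with $F=L_1$ contributes $-Nw'W_lw_*$. Bounding all other terms gives

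$$N|E[w'W_lw_*]|\le2l+\sum_{i=2}^lE|\mathrm{tr}(W_{i-1}G_{i-1})|+\sum_{i=1}^lE|\mathrm{tr}\,W_i|.$$

All traces except $\mathrm{tr}\,W_l$ are covered by (16). For that one, cyclicity and $K^2=(1-2\pi)K+\pi(1-\pi)I$ give

$$\mathrm{tr}\,W_l=(1-2\pi)\mathrm{tr}(W_{l-1}G_{l-1})+\pi(1-\pi)\mathrm{tr}(G_1K\cdots KG_{l-1}).$$

The first term is covered by (16). The last trace is $\mathrm{tr}\,G_1$ when $l=2$, and it is covered by (16) with $G=G_{l-1}G_1$ when $l\ge3$. This proves (15). □

## Appendix 7: Proofs of Lemmas A.3 and A.4

First, we prove Lemma A.3. Write the observed matrix as $(\zeta,Z_2)$, where $\zeta$ is its first column. Choose measurably an orthogonal matrix $O_\zeta$ with first row $\zeta'/\|\zeta\|$, taking $O_0=I$. The bijection is

$$(\zeta,Z_2)\mapsto\big(\zeta,(O_\zeta Z_2)'\big).$$

We have $\zeta\sim\mathcal N_N(0,(1+\|b\|^2)I_N)$. By normal conditioning,

$$U=\frac{\zeta b'}{1+\|b\|^2}+\tilde UD,$$

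where $\tilde U$ is standard normal and independent of $\zeta$. The matrix $O_\zeta\tilde U$ is also standard normal and independent of $\zeta$. Denote its first row by $\xi'$ and its other rows by $U_*$.

Put $\chi=\|\zeta\|/(1+\|b\|^2)^{1/2}$. Since $Db=b/(1+\|b\|^2)^{1/2}$,

$$(O_\zeta Z_2)'=\big(V\Lambda'(\chi Db+D\xi),\ V\Lambda^+U_*'\big)+G_*,$$

where $G_*$ is standard normal and $\zeta,\xi,U_*,V,G_*$ are independent. Replacing $\chi Db+D\xi$ by $\sqrt NDb$ gives exactly the product law in the lemma.

Given $(\zeta,\xi,U_*,V)$, this replacement shifts the mean of a normal law with identity covariance. The resulting total variation distance is at most the length of the shift. The expected squared length is at most

$$q\|\Lambda\|^2\{E(\chi-\sqrt N)^2+d\}\le q\|\Lambda\|^2(2+d),$$

because $\|Db\|\le1$, $\chi^2\sim\chi^2(N)$ and $(\chi-\sqrt N)^2\le(\chi^2-N)^2/N$. This proves Lemma A.3.

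Next, we prove Lemma A.4. By the singular value decomposition of $\Lambda$ and the orthogonal invariance of $U$ and $V$, the mean matrix is distributed as a sum of $d$ independent matrices of the form $u(\beta,\sigma v')$. Here $|\beta|\le\|b\|$, $0\le\sigma\le\|\Lambda\|$, and $u,v$ are independent standard normal vectors. Adding a common independent matrix does not increase total variation. By the triangle inequality, it therefore suffices to treat one summand.

With probability tending to one, $\|u\|^2\le2N$ and $\|v\|^2\le2q$. Condition on any such values of the two norms, and let $\tilde u,\tilde v$ be conditionally independent copies. The second moment of the likelihood ratio with respect to pure noise is

$$E\exp\{(u'\tilde u)(\beta^2+\sigma^2v'\tilde v)\}.$$

A coordinate of a uniform unit vector in $\mathbb R^N$ is symmetric, and its even moments are at most those of $\mathcal N(0,1/N)$. Applying this first to $u'\tilde u$ and then to $v'\tilde v$, we bound the second moment by

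$$E\exp\{2N(\beta^2+\sigma^2v'\tilde v)^2\}\le e^{4N\beta^4}(1-32Nq\sigma^4)^{-1/2}\to1.$$

The chi-squared divergence thus tends to zero uniformly over the conditioned norms, and so does the total variation distance. □
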